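\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\inc}{\mathrm{inc}}

\begin{document}
\title[Covariance Spectrum of Ordinal Patterns]{The Covariance Spectrum of Long Overlapping Ordinal Patterns under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For i.i.d.\ observations, the covariance operator of sliding-window statistics has integer spectrum. We study how far this structure extends to rank statistics of continuous data. There the operator is $k!$ times the limiting covariance matrix of the ordinal pattern frequencies of length $k$. We prove that its nonzero eigenvalues are at least $1/64$ for every $k$. As $k\to\infty$, their finite limit points are exactly the positive integers and the numbers $m(m+1)/8$, $m\ge1$, and we find the exact number of eigenvalues near each fixed limit point for large $k$. The smallest nonzero eigenvalue is $\frac14-\frac{3\log k}{16k}+O(1/k)$, and its eigenfunction is asymptotically Spearman's correlation between time and value within the window.

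The second family of eigenvalues comes from trend statistics. As an application, for errors with finite Fisher information we bound the efficacy against linear drift of every sliding sum of a rank function. The bound is asymptotically sharp as $k\to\infty$. For logistic errors a weighted local Mann--Kendall statistic attains it at every $k$.
\end{abstract}

\maketitle

\section{Introduction}

A distribution-free test of randomness can be built from any function $f$ of the relative order, or \emph{ordinal pattern}, of $k$ consecutive observations, by forming the sum
\[
\sum_{i=1}^{n-k+1}f(X_i,\ldots,X_{i+k-1}).
\]
Turning point counts and local Mann--Kendall statistics \cite{A26,RT} are of this type, and the overlapping permutation test \cite{Mar} and permutation entropy \cite{BP} are functions of such sums. For i.i.d.\ continuous data their null behavior is governed by the limiting covariance matrix $\Sigma_k$ of the $k!$ pattern frequencies. For instance, Pearson's statistic converges to a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $k!\,\Sigma_k$.

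Without the restriction to ranks, the corresponding spectral problem has a complete answer. It goes back to Good's serial test \cite{Good}, and was given by Alhakim \cite{A04} and by Alhakim, Kawczak and Molchanov \cite{AKM}: the eigenvalues are $0,1,\ldots,k$. In \cite{A26}, Alhakim interprets the eigenvalue-one component as the information gained by enlarging the window and uses it to design tests. In \cite{A26b} he shows that the eigenvalues $1,\ldots,k-1$ persist for Markov chains. The decomposition does not preserve rank statistics, however. As observed in \cite{A26}, the incremental component of the local Mann--Kendall statistic involves the unknown distribution function. How much of the spectral picture remains if only ranks may be used?

The matrix $\Sigma_k$ has been computed and analyzed for short patterns by Elsinger \cite{Els}, de Sousa and Hlinka \cite{SH}, Wei\ss\ \cite{Wei} and Bandt \cite{Ban}. The nonzero eigenvalues of $k!\,\Sigma_k$ are $1/3$ for $k=2$, and $3/5$, $4/5$, $1\pm1/\sqrt2$ for $k=3$. For general $k$, the feasible pattern frequencies form a polytope of dimension $k!-(k-1)!$ \cite{BoP}, and window functions with zero asymptotic variance are coboundaries \cite{Jan}. We know of no earlier description of the nonzero eigenvalues for large $k$. The spectral results in \cite{EZ,JNZ} concern patterns at arbitrary positions, which have a different covariance matrix.

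We show that the integers reappear in the limit $k\to\infty$, together with a second family of eigenvalues,
\[
\frac{m(m+1)}8=\frac14,\ \frac34,\ \frac32,\ \frac52,\ \frac{15}4,\ \ldots,
\]
and that the nonzero spectrum has no other finite limit point. We also prove a lower bound on the nonzero eigenvalues that holds for every $k$.

The reason for the second family is as follows. For a function $\phi$ of one variable, the sum of $\phi(F(X_{i+k-1}))-\phi(F(X_i))$ telescopes, so its asymptotic variance is zero. A rank statistic can imitate this sum only by estimating $F$ inside the window, and the estimation error has a variance that cannot be removed. The least possible variance is a multiple of the Legendre form $\int u(1-u)\phi'(u)^2\,du$, whose eigenvalues are $m(m+1)$. The same calculation shows how far the trend statistic of \cite{A26} can be improved by other rank functions of the window: not at all for logistic errors, and by less than one percent in efficacy for normal errors, once its weights are chosen optimally.

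Section 2 sets up the problem and states the spectral theorems. Section 3 proves the lower bound, and Section 4 identifies the two families of eigenvalues. Section 5 treats trend detection, and Section 6 lists some remaining questions. The expansion of the smallest eigenvalue is derived in the appendix.

\section{The Rank Framework and Its Spectral Structure}

\subsection{Overlapping rank statistics}

Ranks are unchanged by the probability integral transform, so we work with independent uniform variables $(U_t)_{t\in\mathbb Z}$ on $[0,1]$. Inner products and norms are those of $L^2$, and $T$ is the shift, $TU_t=U_{t+1}$. Let $\mathcal H_k$ be the space of centered square-integrable functions of $U_1,\ldots,U_k$. For centered functions of finitely many variables put
\[
\sigma(f,g)=\sum_{r\in\mathbb Z}\langle f,T^rg\rangle,\qquad \sigma^2(f)=\sigma(f,f).
\]
Thus $\sigma^2(f)$ is the asymptotic variance of $n^{-1/2}\sum_{r<n}T^rf$, and $\sigma(\cdot)$ is a seminorm. It vanishes on \emph{coboundaries} $Tg-g$, where $g$ depends on finitely many variables. We write $f\equiv f'$ if $f-f'$ is a coboundary. Three elementary facts will be used repeatedly.
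\begin{itemize}
\item[(V1)] If $f\in\mathcal H_k$, then $\sigma(f)\le\sqrt k\,\|f\|$.
\item[(V2)] If $f$ integrates to zero in its first variable, or in its last variable, then its shifts are orthogonal and $\sigma(f)=\|f\|$.
\item[(V3)] If $\eta\in\mathcal H_j$ integrates to zero both in $U_1$ and in $U_j$, and $j\le k$, then $\sigma(f,\eta)=\langle f,\sum_{r=0}^{k-j}T^r\eta\rangle$ for all $f\in\mathcal H_k$.
\end{itemize}
For (V1), split the sliding sum into $k$ sums of independent terms. For (V2) and (V3), integrate out an end variable that occurs in only one factor.

For a finite set $S\subset\mathbb Z$, let $\mathsf E_S$ be conditional expectation given $U_S=(U_i)_{i\in S}$, and let $\Pi_S$ be conditional expectation given the relative order of these variables. Functions in the range of $\Pi_S$ are \emph{rank functions of $S$}. Throughout, $k\ge2$, intervals of indices are written $[i,j]$, and $\Pi=\Pi_{[1,k]}$.

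\subsection{The rank covariance operator}

Let $\mathcal R_k=\Pi\mathcal H_k$, and define the operator $C_k$ on $\mathcal R_k$ by
\[
\langle C_kf,g\rangle=\sigma(f,g),\qquad f,g\in\mathcal R_k.
\]
It is the compression to $\mathcal R_k$ of the covariance operator $B_k$ of \cite{A26,AKM}. If $f$ is identified with the vector of its $k!$ values, then $\sigma^2(f)=f^{\top}\Sigma_kf$ and $\|f\|^2=f^{\top}f/k!$. Hence $C_k$ and $k!\,\Sigma_k$ have the same nonzero eigenvalues.

\begin{definition}
Let $\mathcal Z_k$ be the orthogonal complement of $(T-1)\mathcal R_{k-1}$ in $\mathcal R_k$, and let $P$ be the orthogonal projection onto $\mathcal Z_k$. For $j\ge2$, the space of \emph{incremental rank functions} is
\[
\mathcal N_j=\{\xi\in\mathcal R_j:\ \Pi_{[1,j-1]}\xi=\Pi_{[2,j]}\xi=0\}.
\]
\end{definition}

Since $T-1$ is injective on $\mathcal R_{k-1}$, we have $\dim\mathcal Z_k=k!-(k-1)!$. Given the pattern of $[2,j-1]$, the variables $U_1$ and $U_j$ can be inserted in any two positions. So a rank function of both $[1,j-1]$ and $[2,j]$ is a rank function of $[2,j-1]$, and
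\[
N_j:=\dim\mathcal N_j=j!-2(j-1)!+(j-2)!.
\]

Let $\phi_1,\phi_2,\ldots$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$. They satisfy $\mathcal A\phi_m=\mu_m\phi_m$, where
\[
\mathcal A\phi=-\bigl(u(1-u)\phi'\bigr)',\qquad\mu_m=m(m+1).
\]
For a centered polynomial $\phi$, write
\[
|\phi|_+^2=\langle\phi,\mathcal A\phi\rangle=\int_0^1u(1-u)\phi'(u)^2\,du.
\]
With $\bar k=(k+1)/2$, put
\[
v_k=\sum_{j=1}^k(j-\bar k)^2=\frac{k(k^2-1)}{12},\qquad
s_k=\sum_{\Delta=1}^{k-1}\Delta^2=\frac{2(2k-1)}{k+1}\,v_k.
\]
Thus $s_k<4v_k$ and $s_k/v_k\to4$. Finally, define the linear rank statistics
\[
\rho_m=v_k^{-1/2}\,\Pi\sum_{j=1}^k(j-\bar k)\,\phi_m(U_j).
\]
The first of these is a multiple of Spearman's correlation between time and value in the window.

\subsection{Spectral structure}

\begin{theorem}\label{T:gap}
For every $k\ge2$ and every $f\in\mathcal R_k$,
\[
\sigma^2(f)\ge\frac1{64}\min_{g\in\mathcal R_{k-1}}\|f-(Tg-g)\|^2.
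\]
Hence $C_k$ has exactly $k!-(k-1)!$ nonzero eigenvalues, and each is at least $1/64$.
\end{theorem}

\begin{theorem}\label{T:main}
Let $\mathbb S=\{1,2,\ldots\}\cup\{m(m+1)/8:\ m\ge1\}$.

(a) Fix $0<a<b<\infty$ with $a,b\notin\mathbb S$. For all sufficiently large $k$, the number of eigenvalues of $C_k$ in $(a,b)$, counted with multiplicity, is exactly
\[
\sum_{\ell\in\mathbb Z\cap(a,b)}N_{k-\ell+1}+\#\Bigl\{m\ge1:\ a<\frac{m(m+1)}8<b\Bigr\}.
\]

(b) Fix $m$ such that $m(m+1)/8$ is not an integer. The simple eigenvalue that tends to $m(m+1)/8$ has a unit eigenfunction whose $L^2$ distance from $\rho_m$ tends to zero.
\end{theorem}

The smallest nonzero eigenvalue thus tends to $1/4$. Its values $0.333\ldots$ and $0.292\ldots$ at $k=2,3$ might suggest that $1/4$ is a lower bound. The next result shows that it is not.

\begin{theorem}\label{T:min}
As $k\to\infty$, the smallest nonzero eigenvalue of $C_k$ equals
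\[
\frac14-\frac{3\log k}{16\,k}+O\Bigl(\frac1k\Bigr).
\]
\end{theorem}

\section{A Lower Bound for the Asymptotic Variance}

\subsection{Conditioning on values and on ranks}

The difference between $\mathsf E_S$ and $\Pi_S$ is controlled by the classical Dirichlet law of uniform spacings.

\begin{lemma}\label{L:urn}
Let $S$ be a set of $a\ge0$ indices, and let $s,t\notin S$ be distinct.

(a) Let $d=d(U_S,U_s)$ be a rank function with $\Pi_Sd=0$, and let $e=\mathsf E_Sd$. For every finite set $J$ disjoint from $S$,
\[
(a+|J|+1)\,\Pi_{S\cup J}\,e=\sum_{i\in J}d(U_S,U_i).
\]
In particular, $\|e\|^2=\|d\|^2/(a+2)$.

(b) If $\xi$ is a rank function of $S\cup\{s,t\}$ with $\Pi_{S\cup\{s\}}\xi=\Pi_{S\cup\{t\}}\xi=0$, then
\[
\|\mathsf E_S\xi\|^2\le\frac{2\|\xi\|^2}{(a+3)(a+4)}.
\]
\end{lemma}

\begin{proof}
The points $U_S$ cut $[0,1]$ into gaps of lengths $\gamma_1,\ldots,\gamma_{a+1}$. Given the pattern of $S\cup J$, these lengths are Dirichlet with parameters $\alpha_b=1+n_b$, where $n_b$ is the number of points of $U_J$ in gap $b$.

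(a) Let $d_b$ be the value of $d$ when $U_s$ lies in gap $b$. It depends only on the pattern of $S$. We have $e=\sum_bd_b\gamma_b$, and the hypothesis says that $\sum_bd_b=0$. Therefore
\[
(a+|J|+1)\,\Pi_{S\cup J}\,e=\sum_bd_b(1+n_b)=\sum_bd_bn_b,
\]
which is the first claim. Taking $J=\{s\}$ gives
$\|e\|^2=\langle d,e\rangle=\langle d,\Pi_{S\cup\{s\}}e\rangle=\|d\|^2/(a+2)$.

(b) Let $b_s,b_t$ be the gaps containing $U_s,U_t$. Let $q_{bc}$ be the conditional mean of $\xi$ given the pattern of $S$ and $(b_s,b_t)=(b,c)$. Then $q:=\mathsf E_S\xi=\sum_{b,c}q_{bc}\gamma_b\gamma_c$, and with $J=\{s,t\}$,
\[
(a+3)(a+4)\,\Pi_{S\cup J}\,q=\sum_{b,c}q_{bc}(\alpha_b\alpha_c+\delta_{bc}\alpha_b).
\]
Substitute $\alpha_b=1+\mathbf 1\{b=b_s\}+\mathbf 1\{b=b_t\}$. Apart from $q_{b_sb_t}+q_{b_tb_s}$, every term is a rank function of $S\cup\{s\}$ or of $S\cup\{t\}$, and is therefore orthogonal to $\xi$. Each of the two remaining terms has norm at most $\|\xi\|$. The claim follows from $\|q\|^2=\langle\xi,\Pi_{S\cup J}\,q\rangle$.
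\end{proof}

For a centered polynomial $\phi$, define the kernels
\begin{align*}
\kappa_\phi(u,v)&=\phi'(u)\bigl(\mathbf 1\{v<u\}-u\bigr)+\phi(v),\\
A_\phi(u,v)&=\kappa_\phi(u,v)-\kappa_\phi(v,u).
\end{align*}
For $\phi(u)=u-\frac12$ we get $A_\phi(u,v)=\sgn(u-v)-2(u-v)$, which is the projected trend kernel $K_1$ of \cite{A26}.

Integration by parts shows that $\kappa_\phi$ integrates to zero in each variable, and that
\begin{equation}\label{E:half}
\int_0^uA_\phi(u,v)\,dv=-\int_u^1A_\phi(u,v)\,dv=u(1-u)\phi'(u).
\end{equation}
The function $\kappa_\phi(u,v)-\phi(v)$ has squared norm $|\phi|_+^2$, so $\|\kappa_\phi\|^2=|\phi|_+^2-\|\phi\|^2$. The inner product of $\kappa_\phi(u,v)$ and $\kappa_\phi(v,u)$ is
\[
-\iint\phi'(u)\phi'(v)\bigl(\min(u,v)-uv\bigr)\,du\,dv=-\|\phi\|^2.
\]
Consequently
\begin{equation}\label{E:norms}
\|\kappa_\phi\|\le|\phi|_+,\qquad\|A_\phi\|^2=2|\phi|_+^2.
\end{equation}

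\begin{lemma}\label{L:beta}
Let $\phi$ be a centered polynomial.

(a) For $1\le j\le k$,
\[
\Pi\sum_{i\in[1,k],\,i\ne j}A_\phi(U_j,U_i)=\Pi\,(\mathcal A\phi)(U_j).
\]

(b) If $d\in\mathcal R_k$ and $\Pi_{[1,k-1]}d=0$, then for $1\le j<k$,
\[
k\,\langle d,\phi(U_j)\rangle=\langle d,\kappa_\phi(U_j,U_k)\rangle-\langle d,\phi(U_k)\rangle.
\]
\end{lemma}

\begin{proof}
We use the standard integration by parts formula, or Stein identity, for a $\mathrm{Beta}(r,r')$ variable $W$ and a polynomial $\chi$:
\begin{equation}\label{E:stein}
\E[W(1-W)\chi'(W)]=\E[((r+r')W-r)\chi(W)].
\end{equation}

(a) Condition on the pattern of $[1,k]$, in which $U_j$ has rank $r$, and on $U_j=u$. The other values are the order statistics of $r-1$ uniform points of $[0,u]$ and $k-r$ uniform points of $[u,1]$. By \eqref{E:half}, the sum has conditional mean $(r-1-(k-1)u)\phi'(u)$. Given the pattern, $U_j$ is $\mathrm{Beta}(r,k+1-r)$. By \eqref{E:stein} with $\chi=\phi'$, the last expression has the same mean under this law as $\mathcal A\phi(u)$.

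(b) Condition on the pattern of $[1,k-1]$, in which $U_j$ has rank $r$, and on $U_j=u$. The first $r$ gaps have mean length $u/r$, and the other $k-r$ have mean length $(1-u)/(k-r)$. With $d_b$ as in the proof of Lemma~\ref{L:urn}, let $c=(d_1+\cdots+d_r)/(r(k-r))$. Since $\sum_bd_b=0$, the conditional means of $d$ and of $d\cdot(\mathbf 1\{U_k<U_j\}-U_j)$ are $c(ku-r)$ and $cku(1-u)$ respectively. Now apply \eqref{E:stein} to the $\mathrm{Beta}(r,k-r)$ law with $\chi=\phi$.
\end{proof}

\subsection{The trend profile}

Write $f_{(j)}(u)=\E[f\mid U_j=u]$. For $f\in\mathcal R_k$ these functions are centered polynomials. Their sum is zero, because the ranks are independent of the order statistics. We call
\[
Df=\sum_{j=1}^kjf_{(j)}=\sum_{j=1}^k(j-\bar k)f_{(j)}
\]
the \emph{trend profile} of $f$. By the definition of $\rho_m$ and Bessel's inequality,
\begin{equation}\label{E:rho}
\langle f,\rho_m\rangle=v_k^{-1/2}\langle Df,\phi_m\rangle,\qquad\sum_m\langle f,\rho_m\rangle^2\le\|f\|^2.
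\end{equation}
For $g\in\mathcal R_{k-1}$ we have $D(Tg-g)=\sum_jg_{(j)}=0$, so $\rho_m\in\mathcal Z_k$.

A general window function can respond to trend and still have zero asymptotic variance. A rank function cannot.

\begin{proposition}\label{P:profile}
For a centered polynomial $\phi$, let
\[
\Psi_\phi=\sum_{\Delta=1}^{k-1}\Delta\,A_\phi(U_{1+\Delta},U_1).
\]
Then $\sigma^2(\Psi_\phi)=2s_k|\phi|_+^2$, and every $f\in\mathcal R_k$ satisfies
\[
\langle Df,\mathcal A\phi\rangle=\sigma(f,\Psi_\phi),\qquad|Df|_+^2\le2s_k\,\sigma^2(f).
\]
\end{proposition}

\begin{proof}
The terms of $\Psi_\phi$ are orthogonal, so the first claim follows from (V2) and \eqref{E:norms}. Multiply Lemma~\ref{L:beta}(a) by $j$, sum over $j$, and use the antisymmetry of $A_\phi$. This gives
\[
\langle Df,\mathcal A\phi\rangle=\sum_{1\le i<j\le k}(j-i)\,\langle f,A_\phi(U_j,U_i)\rangle,
\]
which equals $\sigma(f,\Psi_\phi)$ by (V3). For the inequality, take $\phi=Df$ and apply Cauchy--Schwarz.
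\end{proof}

\subsection{The basic inequality}

For $h\in\mathcal Z_k$ put
\[
G(h)=\|h\|^2-\|\Pi_{[1,k-1]}h\|^2.
\]
This is the rank analogue of the first difference in Good's serial test \cite{Good}.

\begin{theorem}\label{T:basic}
For all $f\in\mathcal R_k$ and $h\in\mathcal Z_k$,
\[
\Bigl|\langle f,h\rangle-\frac{\langle Df,Dh\rangle}{v_k}\Bigr|\le6\,\sigma(f)\sqrt{G(h)}.
\]
\end{theorem}

\begin{proof}
Let $I=[1,k-1]$ and $J=[k,2k-2]$.

\medskip\noindent\emph{(i) Removing a coboundary.}
We use Gordin's martingale decomposition \cite{Gor}. Let
\[
g=\sum_{r=0}^{k-2}\mathsf E_IT^rf\in\mathcal H_{k-1},\qquad\zeta=f+Tg-g.
\]
Since $f+Tg=\sum_{r=0}^{k-1}\mathsf E_{[1,k]}T^rf$, we have $\mathsf E_I\zeta=0$. Thus $\|\zeta\|=\sigma(f)$ by (V2), and
\begin{equation}\label{E:err1}
|\langle\zeta,h\rangle|=|\langle\zeta,h-\Pi_Ih\rangle|\le\sigma(f)\sqrt{G(h)}.
\end{equation}
We have $f_{(j)}=\zeta_{(j)}+g_{(j)}-g_{(j-1)}$, with $g_{(0)}=g_{(k)}=0$ and $\zeta_{(j)}=0$ for $j<k$. Summing over $j$ shows that $\zeta_{(k)}=0$ as well. Hence
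\begin{equation}\label{E:Dg}
Df=-\sum_{j\in I}g_{(j)}.
\end{equation}

The function $g$ need not be a rank function, so $h$ need not be orthogonal to $g-Tg$. To evaluate this inner product, put
\[
d=h(U_1,\ldots,U_k)-h(U_k,U_1,\ldots,U_{k-1}),\qquad e=\mathsf E_Id,\qquad\omega=d_{(k)}.
\]
By exchangeability, $\langle g'-Tg',h\rangle=\langle g',d\rangle$ for every $g'\in\mathcal H_{k-1}$. Taking $g'\in\mathcal R_{k-1}$ gives $\Pi_Id=0$. The two terms of $d$ therefore have the same projection under $\Pi_I$, and they have the same norm, so
\begin{equation}\label{E:d}
\|d\|\le2\sqrt{G(h)}.
\end{equation}
Taking $g'=g$ gives
\begin{equation}\label{E:split}
\langle f,h\rangle=\langle\zeta,h\rangle+\langle g,e\rangle.
\end{equation}

\medskip\noindent\emph{(ii) Doubling the window.}
Consider
\[
Y=ke-\sum_{i\in J}\bigl(d(U_I,U_i)-e\bigr)=(2k-1)e-\sum_{i\in J}d(U_I,U_i).
\]
By Lemma~\ref{L:urn}(a), $Y$ is orthogonal to every rank function of $I\cup J$, and
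\[
\|Y\|^2=k^2\|e\|^2+(k-1)\|d-e\|^2\le2k\|d\|^2.
\]
Also $\mathsf E_IY=ke$ and $\mathsf E_JY=-\sum_{i\in J}\omega(U_i)$. Now
\[
\sum_{r=0}^{k-2}T^rf=M+g-T^{k-1}g,\qquad M=\sum_{r=0}^{k-2}T^r\zeta,
\]
is a rank function of $I\cup J$. Here $g$ depends on $U_I$ and $T^{k-1}g$ depends on $U_J$. Taking the inner product with $Y$ and using \eqref{E:Dg}, we obtain
\[
0=\langle M,Y\rangle+k\langle g,e\rangle-\langle Df,\omega\rangle.
\]
Since $\|M\|^2=(k-1)\sigma^2(f)$, it follows that
\begin{equation}\label{E:err2}
\bigl|\langle g,e\rangle-k^{-1}\langle Df,\omega\rangle\bigr|\le\sqrt2\,\sigma(f)\|d\|.
\end{equation}

\medskip\noindent\emph{(iii) Passing to the trend profile of $h$.}
Put $\phi=Df$ and $\eta_j=\langle d,\kappa_\phi(U_j,U_k)\rangle$ for $j\in I$. The functions $\kappa_\phi(U_j,U_k)$ are orthogonal. By \eqref{E:norms} and Proposition~\ref{P:profile},
\[
\sum_{j\in I}\eta_j^2\le\|d\|^2|Df|_+^2\le8v_k\,\sigma^2(f)\|d\|^2.
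\]
Since $d_{(j)}=h_{(j)}-h_{(j+1)}$ for $j\in I$, Lemma~\ref{L:beta}(b) reads
\[
k^{-1}\langle\omega,\phi\rangle=\langle h_{(j+1)}-h_{(j)},\phi\rangle+\eta_j/k.
\]
Average this identity with the weights
\begin{equation}\label{E:p}
p_j=\frac{j(k-j)}{2v_k},\qquad j\in I,
\end{equation}
which sum to one. Summation by parts gives $\sum_jp_j(h_{(j+1)}-h_{(j)})=Dh/v_k$. Moreover $\sum_jp_j^2\le\max_jp_j\le k^2/(8v_k)$. Hence
\begin{equation}\label{E:err3}
\bigl|k^{-1}\langle Df,\omega\rangle-v_k^{-1}\langle Df,Dh\rangle\bigr|\le\sigma(f)\|d\|.
\end{equation}

Insert \eqref{E:err1}, \eqref{E:err2} and \eqref{E:err3} into \eqref{E:split}, and use \eqref{E:d}. The resulting constant is $1+2\sqrt2+2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:gap}]
Expand $\langle Df,Dh\rangle$ in the basis $(\phi_m)$, and use \eqref{E:rho} and $|Df|_+^2\le8v_k\sigma^2(f)$. Theorem~\ref{T:basic} gives
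\begin{equation}\label{E:apriori}
|\langle f,h\rangle|\le\sigma(f)\Bigl\{6\sqrt{G(h)}+\Bigl(\sum_m\frac8{\mu_m}\langle h,\rho_m\rangle^2\Bigr)^{1/2}\Bigr\}.
\end{equation}
The expression in braces is at most $8\|h\|$, since $\mu_m\ge2$. Taking $h=Pf$ yields $\|Pf\|\le8\sigma(f)$, as required.
\end{proof}

From now on, $C_k^{-1}$ denotes the inverse of $C_k$ on $\mathcal Z_k$. Its norm is at most $64$, and for $h\in\mathcal Z_k$,
\begin{equation}\label{E:dual}
\|C_k^{-1/2}h\|=\sup\{\langle f,h\rangle:\ f\in\mathcal R_k,\ \sigma(f)\le1\}.
\end{equation}

\section{Extraction of the Integer and Trend Components}

We construct two families of test functions for $C_k^{-1}$. We then use \eqref{E:apriori} to show that no other direction contributes to a bounded part of the nonzero spectrum.

\subsection{Incremental rank functions}

For $\xi\in\mathcal H_j$, the incremental component of \cite{A26} at window size $j$ is
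\[
\xi^{\inc}=\xi-\mathsf E_{[1,j-1]}\xi-\mathsf E_{[2,j]}\xi+\mathsf E_{[2,j-1]}\xi.
\]
It integrates to zero in $U_1$ and in $U_j$.

\begin{lemma}\label{L:inc}
If $\xi\in\mathcal N_j$ and $\|\xi\|=1$, then
\[
\|\xi-\xi^{\inc}\|\le\sqrt{2/j},\qquad\sigma(\xi-\xi^{\inc})\le4/\sqrt j.
\]
\end{lemma}

\begin{proof}
With $q=\mathsf E_{[2,j-1]}\xi$, we have the orthogonal decomposition
\[
\xi-\xi^{\inc}=(\mathsf E_{[1,j-1]}\xi-q)+(\mathsf E_{[2,j]}\xi-q)+q.
\]
By Lemma~\ref{L:urn}(a), both $\mathsf E_{[1,j-1]}\xi$ and $\mathsf E_{[2,j]}\xi$ have squared norm $1/(j+1)$. This proves the first bound. By (V2), each bracket has $\sigma$-seminorm at most $j^{-1/2}$. By (V1) and Lemma~\ref{L:urn}(b), $\sigma(q)\le\sqrt{2/j}$.
\end{proof}

\begin{remark}
No nonzero $f\in\mathcal R_k$ equals its incremental component. Indeed, $\mathsf E_{[1,k-1]}f=0$ forces $f=0$ by Lemma~\ref{L:urn}(a). On the other hand, Lemma~\ref{L:inc} and (V3) show that the relative incremental index $\|\xi^{\inc}\|^2/\sigma^2(\xi)$ of \cite{A26} is $1-O(1/k)$, uniformly over nonzero $\xi\in\mathcal N_k$.
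\end{remark}

For $1\le\ell<k$, put $\mathcal V_\ell=P\mathcal N_{k-\ell+1}$.

\begin{proposition}\label{P:integer}
Fix $\ell\ge1$. For large $k$, $\dim\mathcal V_\ell=N_{k-\ell+1}$. Uniformly over unit vectors $x\in\mathcal V_\ell$ and $m\ge1$,
\[
\|C_k^{-1}x-x/\ell\|=O(k^{-1/2}),\qquad\langle x,\rho_m\rangle=O(k^{-1/2}).
\]
\end{proposition}

\begin{proof}
Let $\xi\in\mathcal N_{k-\ell+1}$ be a unit vector, and set
\[
H=\sum_{r=0}^{\ell-1}T^r\xi^{\inc},\qquad H'=\sum_{r=0}^{\ell-1}T^r\xi\in\mathcal R_k.
\]
By Lemma~\ref{L:inc} and (V2), $\|H-H'\|=O(k^{-1/2})$ and $\|H\|^2=\ell+O(1/k)$. By (V3), $\langle f,H\rangle=\sigma(f,\xi^{\inc})$ for $f\in\mathcal H_k$. In particular $H$ is orthogonal to $(T-1)\mathcal R_{k-1}$, so $PH=\Pi H$. The terms of $H'$ differ by elements of $(T-1)\mathcal R_{k-1}$, so $PH'=\ell P\xi$. Therefore
\[
\ell P\xi-H=(P-\Pi)(H'-H)+(H'-H)
\]
has norm $O(k^{-1/2})$. Thus $\|P\xi\|\to\ell^{-1/2}$ uniformly in $\xi$, which gives the dimension.

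Let $h\in\mathcal Z_k$ be a unit vector and $f=C_k^{-1}h$. Then $\|f\|\le64$ and $\sigma(f)\le8$. By Lemma~\ref{L:inc},
\[
\langle h,P\xi\rangle=\sigma(f,\xi)=\langle f,H\rangle+O(k^{-1/2})=\ell\,\langle h,C_k^{-1}P\xi\rangle+O(k^{-1/2}).
\]
This proves the first estimate. Finally, $\xi^{\inc}$ is orthogonal to all functions of a single variable, so $|\langle P\xi,\rho_m\rangle|=|\langle\xi,\rho_m\rangle|\le\|\xi-\xi^{\inc}\|$.
\end{proof}

\begin{lemma}\label{L:G}
Fix $L\ge1$. For all large $k$, every $h\in\mathcal Z_k$ orthogonal to $\mathcal V_1,\ldots,\mathcal V_L$ satisfies $G(h)\le\|h\|^2/L$.
\end{lemma}

\begin{proof}
Put $G_j=\|\Pi_{[1,j]}h\|^2-\|\Pi_{[1,j-1]}h\|^2$. These numbers are nonnegative, their sum is $\|h\|^2$, and $G_k=G(h)$. Since $h\in\mathcal Z_k$, we have $\Pi_{[2,i+1]}h=T\Pi_{[1,i]}h$ for $i<k$.

Let $k-L<j\le k$, $S=[2,j-1]$ and $w=\Pi_{[1,j]}h-\Pi_Sh$. Then
\[
\|w\|^2=G_j+G_{j-1},\qquad\|\Pi_{[1,j-1]}w\|^2=\|\Pi_{[2,j]}w\|^2=G_{j-1}.
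\]
By hypothesis $h\perp\mathcal N_j$. Hence $w=x+y$, where $x$ and $y$ are rank functions of $[1,j-1]$ and $[2,j]$ respectively, and we may take $\Pi_Sx=\Pi_Sy=0$. They are conditionally independent given $U_S$, so Lemma~\ref{L:urn}(a) yields
\[
|\langle x,y\rangle|=|\langle\mathsf E_Sx,\mathsf E_Sy\rangle|\le\|x\|\|y\|/j.
\]
Thus $\|w\|^2\ge(1-1/j)(\|x\|^2+\|y\|^2)$. On the other hand,
\[
\|w\|^2=\langle w,x\rangle+\langle w,y\rangle\le\sqrt{2G_{j-1}}\,\bigl(\|x\|^2+\|y\|^2\bigr)^{1/2}.
\]
Together these give $(1-1/j)(G_j+G_{j-1})\le2G_{j-1}$, that is, $G_{j-1}\ge\frac{j-1}{j+1}G_j$. It follows that
\[
\|h\|^2\ge G_{k-L}+\cdots+G_k\ge(L+1-o(1))\,G_k,
\]
where the $o(1)$ term does not depend on $h$.
\end{proof}

\subsection{Trend components}

The function $\Psi_\phi$ is not a rank function. We show that it can be approximated by one in the seminorm $\sigma$. Let $w_\Delta=\Delta/\binom k2$, and define
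\begin{equation}\label{E:fphi}
f_\phi=\phi\Bigl(\sum_{\Delta=1}^{k-1}w_\Delta\mathbf 1\{U_{k-\Delta}<U_k\}\Bigr)-\phi\Bigl(\sum_{\Delta=1}^{k-1}w_\Delta\mathbf 1\{U_{1+\Delta}<U_1\}\Bigr).
\end{equation}
This compares weighted ranks of the two endpoints. The two terms have the same law, so $f_\phi\in\mathcal R_k$.

\begin{lemma}\label{L:approx}
For a fixed centered polynomial $\phi\ne0$,
\[
\sigma\Bigl(\tbinom k2f_\phi-\Psi_\phi\Bigr)=O(k^{-1/2})\,\sigma(\Psi_\phi).
\]
\end{lemma}

\begin{proof}
Let $Z_\pm=\sum_\Delta w_\Delta(\mathbf 1\{U_{\pm\Delta}<U_0\}-U_0)$. Given $U_0$, this is a sum of $k-1$ independent centered terms bounded by $2/k$. Hence $\E Z_\pm^6=O(k^{-3})$. Shifting the two terms of \eqref{E:fphi} and applying Taylor's formula, we get
\begin{align*}
f_\phi&\equiv\phi(U_0+Z_-)-\phi(U_0+Z_+)\\
&=\phi'(U_0)(Z_--Z_+)+(Q_--Q_+)+R,
\end{align*}
where $Q_\pm=\frac12\phi''(U_0)Z_\pm^2$ and $\|R\|=O(k^{-3/2})$. The remainder is centered by symmetry and depends on $2k-1$ consecutive variables. So $\sigma(R)=O(1/k)$ by (V1).

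The linear term equals
\[
\sum_\Delta w_\Delta\bigl\{\kappa_\phi(U_0,U_{-\Delta})-\kappa_\phi(U_0,U_\Delta)+\phi(U_\Delta)-\phi(U_{-\Delta})\bigr\}\equiv\tbinom k2^{-1}\Psi_\phi.
\]

Let $\bar Q_\pm$ be the integral of $Q_\pm$ over $U_0$. By (V2), $\sigma(Q_\pm-\bar Q_\pm)\le\|Q_\pm\|=O(1/k)$. Moreover,
\[
\bar Q_\pm=\sum_{\Delta,\Delta'}w_\Delta w_{\Delta'}\,\chi(U_{\pm\Delta},U_{\pm\Delta'})
\]
for a symmetric kernel $\chi$. The shift $T^{\Delta+\Delta'}$ carries $\chi(U_{-\Delta},U_{-\Delta'})$ to $\chi(U_{\Delta'},U_\Delta)$, so $\bar Q_-\equiv\bar Q_+$.

We conclude that $\sigma(\binom k2f_\phi-\Psi_\phi)=O(k)$, while $\sigma(\Psi_\phi)$ is of order $k^{3/2}$.
\end{proof}

\begin{proposition}\label{P:trend}
For fixed $m,m'\ge1$, as $k\to\infty$,
\[
\langle\rho_m,\rho_{m'}\rangle\to\delta_{mm'},\qquad\langle\rho_m,C_k^{-1}\rho_{m'}\rangle\to\frac8{\mu_m}\,\delta_{mm'}.
\]
\end{proposition}

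\begin{proof}
Fix finitely many coefficients $c_m$, not all zero. Put $\rho=\sum c_m\rho_m$, $\psi=\sum c_m\phi_m$ and $\phi=\sum c_m\phi_m/\mu_m$. The variables $\Pi\psi(U_j)$ are exchangeable and sum to zero, so
\[
\|\rho\|^2=\frac k{k-1}\|\Pi\psi(U_1)\|^2.
\]
This tends to $\|\psi\|^2=\sum c_m^2$, because the rank of $U_1$ divided by $k$ converges to $U_1$.

Since $\psi=\mathcal A\phi$, Proposition~\ref{P:profile} and \eqref{E:rho} give $\langle f,\rho\rangle=v_k^{-1/2}\sigma(f,\Psi_\phi)$ for $f\in\mathcal R_k$. By \eqref{E:dual}, $\|C_k^{-1/2}\rho\|^2\le\sigma^2(\Psi_\phi)/v_k$. By Lemma~\ref{L:approx}, a multiple of $f_\phi$ attains this bound up to a factor $1+o(1)$. Finally,
\[
\frac{\sigma^2(\Psi_\phi)}{v_k}=\frac{2s_k}{v_k}|\phi|_+^2\to8\sum_m\frac{c_m^2}{\mu_m}.
\]
Both claims follow by polarization.
\end{proof}

\subsection{Counting the eigenvalues}

\begin{proof}[Proof of Theorem~\ref{T:main}]
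Fix $L\ge1$. On the external orthogonal sum $\mathcal V_1\oplus\cdots\oplus\mathcal V_L\oplus\mathbb R^L$, define
\[
W(x_1,\ldots,x_L,c)=\sum_{\ell\le L}x_\ell+\sum_{m\le L}c_m\rho_m\in\mathcal Z_k.
\]
Let $\Lambda$ act on this sum as $1/\ell$ on $\mathcal V_\ell$ and as $8/\mu_m$ on the $m$th coordinate of $\mathbb R^L$.

By Proposition~\ref{P:integer} and the symmetry of $C_k^{-1}$, unit vectors in two different spaces $\mathcal V_\ell$, $\ell\le L$, have inner product $O(k^{-1/2})$. The number of summands is fixed. Hence Propositions~\ref{P:integer} and~\ref{P:trend} give, in operator norm,
\begin{equation}\label{E:W}
W^*W=1+o(1),\qquad W^*C_k^{-1}W=\Lambda+o(1).
\end{equation}
Let $Q$ be the orthogonal projection of $\mathcal Z_k$ onto the range of $W$. For large $k$, the map $W(W^*W)^{-1/2}$ is an isometry onto this range. By \eqref{E:W} and Weyl's inequality, the ordered singular values of $C_k^{-1/2}Q$ are the eigenvalues of $\Lambda^{1/2}$ followed by zeros, up to a uniform error $o(1)$.

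If $Qh=0$, then Lemma~\ref{L:G} applies to $h$, and $\langle h,\rho_m\rangle=0$ for $m\le L$. By \eqref{E:apriori} and \eqref{E:dual}, for large $k$,
\begin{equation}\label{E:tail}
\|C_k^{-1/2}(1-Q)\|\le\frac6{\sqrt L}+\sqrt{\frac8{\mu_{L+1}}}\le\frac9{\sqrt L}.
\end{equation}
Apply Weyl's inequality again. The ordered eigenvalues of $C_k^{-1/2}$ differ by at most $9/\sqrt L+o(1)$ from those of $\Lambda^{1/2}$ followed by zeros.

(a) The set $\{0\}\cup\{s^{-1/2}:s\in\mathbb S\}$ is closed and contains neither $a^{-1/2}$ nor $b^{-1/2}$. Choose $L$ so that $9/\sqrt L$ is smaller than its distance from these two points, and so that $\min(L,\mu_L/8)>b$. Then for large $k$, the operators $C_k^{-1/2}$ and $\Lambda^{1/2}$ have the same number of eigenvalues in $(b^{-1/2},a^{-1/2})$. This is the stated count.

(b) Let $y=C_k^{-1}\rho_m-(8/\mu_m)\rho_m$, and take $L\ge m$. By \eqref{E:W}, $\|W^*y\|\to0$, and hence $\|Qy\|\to0$. By \eqref{E:tail} and $\|C_k^{-1/2}\|\le8$, we have $\|(1-Q)y\|\le72/\sqrt L$. Since $L$ is arbitrary, $\|y\|\to0$. By part (a), a fixed neighborhood of $8/\mu_m$ contains exactly one eigenvalue of $C_k^{-1}$ for large $k$. The component of $\rho_m$ orthogonal to its eigenfunction therefore tends to zero, while $\|\rho_m\|\to1$.
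\end{proof}

\section{Application: The Limits of Sliding-Window Tests for Trend}

Consider the drift model $X_j=\varepsilon_j+\beta j$, where the errors are i.i.d.\ with distribution function $F$. We assume that $F$ has an absolutely continuous density with finite Fisher information. For $f\in\mathcal R_k$ with $\sigma(f)>0$, let $m_f(\beta)=\E_\beta f(X_1,\ldots,X_k)$. The Pitman efficacy of the sliding sum of $f$ is
\[
\operatorname{eff}(f)=\frac{m_f'(0)^2}{\sigma^2(f)}.
\]

The trend statistic of \cite{A26} is
\[
K=\sum_{1\le i<j\le k}\alpha_{j-i}\sgn(x_j-x_i).
\]
By the mean and variance formulas in that paper and Cauchy--Schwarz, its best weights are $\alpha_\Delta=\Delta/(k-\Delta)$. Call the resulting statistic $K^*$. Then $K^*\equiv\Psi_\phi$ for $\phi(u)=u-\frac12$, and $\sigma^2(K^*)=s_k/3$. We compare $K^*$ with all other rank functions of the window. Let $q=F'\circ F^{-1}$ and
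\[
\mathcal J(F)=2\int_0^1\frac{q(u)^2}{u(1-u)}\,du.
\]
The integrand is bounded by the Fisher information, as one sees by applying Cauchy--Schwarz to $F'(x)=\int(\mathbf 1\{y<x\}-F(x))F''(y)\,dy$.

\begin{theorem}\label{T:eff}
Under the above assumption on $F$, the following hold.

(a) For every $k\ge2$ and $f\in\mathcal R_k$ with $\sigma(f)>0$, we have $\operatorname{eff}(f)\le\mathcal J(F)\,s_k$.

(b) As $k\to\infty$, $\sup_f\operatorname{eff}(f)/s_k\to\mathcal J(F)$.

(c) We have $\operatorname{eff}(K^*)=12(\int_0^1q)^2s_k$. For logistic errors, $K^*$ attains the bound in (a) at every $k$.
\end{theorem}

\begin{proof}
Differentiating the joint density in $L^1$ and integrating by parts gives
\[
m_f'(0)=-\int(Df)(F(x))F''(x)\,dx=\int_0^1(Df)'(u)\,q(u)\,du.
\]
Hence $m_f'(0)^2\le\frac12\mathcal J(F)|Df|_+^2$, and (a) follows from Proposition~\ref{P:profile}.

For (b), fix a centered polynomial $\phi\ne0$ and let $f=\binom k2f_\phi$. By Proposition~\ref{P:profile} and Lemma~\ref{L:approx}, uniformly over centered polynomials $\chi$,
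\[
\langle Df,\mathcal A\chi\rangle=\sigma(f,\Psi_\chi)=2s_k\bigl\{\langle\phi,\mathcal A\chi\rangle+O(k^{-1/2})|\chi|_+\bigr\}.
\]
Thus $|Df/(2s_k)-\phi|_+\to0$. Also $\sigma^2(f)\sim2s_k|\phi|_+^2$, so
\begin{equation}\label{E:efflim}
\frac{\operatorname{eff}(f)}{s_k}\to\frac{2\bigl(\int_0^1\phi'q\bigr)^2}{|\phi|_+^2}.
\end{equation}
Polynomials are dense in $L^2(u(1-u)\,du)$, so the supremum of the right side over $\phi$ is $\mathcal J(F)$.

For $f=K^*$ and $\phi(u)=u-\frac12$ there are no error terms, and \eqref{E:efflim} is an equality for every $k$, with $|\phi|_+^2=1/6$. For logistic errors $q(u)=c\,u(1-u)$, and both $12(\int q)^2$ and $\mathcal J(F)$ equal $c^2/3$. This proves (c).
\end{proof}

For standard normal errors, $12(\int q)^2=3/\pi\approx0.955$, and numerical integration gives $\mathcal J(F)\approx0.961$. So at any window size, no choice of scores for the $k!$ patterns improves the efficacy of $K^*$ by as much as one percent.

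\section{Concluding Remarks}

For i.i.d.\ continuous data and long windows, the integer hierarchy of \cite{A26,AKM} carries over to rank statistics on every bounded part of the spectrum, with one additional eigenvalue for each Legendre polynomial. The additional eigenvalues include the two smallest nonzero limit points, $1/4$ and $3/4$. They therefore determine the limiting norm of the generalized inverse of $k!\,\Sigma_k$, which is the matrix used in the overlapping permutation test.

Two questions remain open. First, the best constant in Theorem~\ref{T:gap} is at least $1/64$ and, by Theorem~\ref{T:min}, strictly less than $1/4$. We have not determined it. Second, Theorem~\ref{T:main} concerns fixed intervals, and does not describe the eigenvalues that grow with $k$.

\appendix
\section{Expansion of the smallest eigenvalue}

We prove Theorem~\ref{T:min}. For an antisymmetric array $(w_{ij})_{1\le i,j\le k}$, put
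\begin{align*}
F_w&=\sum_{i<j}w_{ij}\sgn(U_j-U_i),\\
H_w&=\sum_{i<j}w_{ij}\{\sgn(U_j-U_i)-2(U_j-U_i)\}.
\end{align*}
The expressions in braces are orthogonal and have squared norm $1/3$. Also $F_w=H_w+2\sum_j(\sum_iw_{ij})U_j$, and these two parts are orthogonal.

\medskip\noindent\emph{(i) A trial function.}
Let $\tau=\sum_{i<j}(j-i)\sgn(U_j-U_i)$. If $R_j$ is the rank of $U_j$, then $\tau=2\sum_j(j-\bar k)R_j$, which is a multiple of $\rho_1$. The formulas above give
\[
\|\tau\|^2=\frac{k(k+1)v_k}3=\frac{k^5}{36}\bigl(1+O(1/k)\bigr).
\]
Since $\Pi U_j=R_j/(k+1)$, Proposition~\ref{P:profile} with $\phi(u)=u-\frac12$ says that $\langle f,\tau\rangle=(k+1)\sigma(f,K^*)$ for $f\in\mathcal R_k$. Hence $C_k^{-1}\tau=(k+1)PK^*$, and
\[
\theta:=\frac{\langle\tau,C_k^{-1}\tau\rangle}{\|\tau\|^2}=\frac{(k+1)s_k}{kv_k}=4-\frac2k.
\]
The residual $b=C_k^{-1}\tau-\theta\tau$ equals $PF_w$, where $w_{ij}=t_{j-i}$ for $i<j$ and
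\[
t_\Delta=\frac{(k+1)\Delta}{k-\Delta}-\theta\Delta=\frac{k^2}{k-\Delta}+O(k).
\]
It follows that
\begin{equation}\label{E:Hw}
\|H_w\|^2=\tfrac13\sum_\Delta(k-\Delta)t_\Delta^2=\tfrac13k^4\log k+O(k^4).
\end{equation}
By (V3) and (V2), for $f\in\mathcal H_k$,
\begin{equation}\label{E:Hdual}
|\langle f,H_w\rangle|\le\sigma(f)\Bigl(\tfrac13\sum_\Delta t_\Delta^2\Bigr)^{1/2}=O(k^2)\,\sigma(f).
\end{equation}

\medskip\noindent\emph{(ii) The size of the residual.}
We add a rank coboundary to $F_w$ that cancels the column sums $c_j=\sum_iw_{ij}$. These satisfy $\sum_jc_j=0$ and
\[
\sum_jjc_j=\sum_\Delta\Delta(k-\Delta)t_\Delta=(k+1)s_k-\theta kv_k=0.
\]
The estimate for $t_\Delta$ gives
\[
|c_j|=O\Bigl(k^2\log\frac{2k}{\min(j,k+1-j)}\Bigr),\qquad\sum_jc_j^2=O(k^5).
\]
Put $\gamma_j=c_1+\cdots+c_j$. Then $\gamma_0=\gamma_k=0$, $\sum_j\gamma_j=0$ and $\gamma_j=O(k^3)$. With $p_j$ as in \eqref{E:p} and $p_0=p_k=0$, define
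\[
z_{ij}=p_i\gamma_j-\gamma_ip_j,\qquad y_{ij}=z_{i-1,j-1}-z_{ij}.
\]
Then $F_z\in\mathcal R_{k-1}$ and $F_y=TF_z-F_z$. The column sums of $y$ are $-c_j$, and its sum along each diagonal $j-i=\Delta$ is zero. Hence $F_{w+y}=H_w+H_y$, with $H_y\perp H_w$. Since $p_j=O(1/k)$ and $p_j-p_{j-1}=O(k^{-2})$,
\[
\|H_y\|^2=O\Bigl(k^{-1}\sum_jc_j^2+k^{-3}\sum_j\gamma_j^2\Bigr)=O(k^4).
\]

Now $b=PF_{w+y}$, so $\|b\|^2\le\|H_w\|^2+O(k^4)$. By \eqref{E:Hdual}, $H_w$ is orthogonal to $(T-1)\mathcal R_{k-1}$, so $\langle b,H_w\rangle=\langle F_{w+y},H_w\rangle=\|H_w\|^2$. Therefore
\[
\|b-H_w\|^2=\|b\|^2-\|H_w\|^2=O(k^4).
\]
With \eqref{E:Hdual} and Theorem~\ref{T:gap}, this gives $|\langle f,b\rangle|=O(k^2)\sigma(f)$ for $f\in\mathcal Z_k$. For $\hat b=b/\|\tau\|$, we conclude from \eqref{E:Hw} and \eqref{E:dual} that
\begin{equation}\label{E:bhat}
\|\hat b\|^2=\frac{12\log k}k+O\Bigl(\frac1k\Bigr),\qquad\langle\hat b,C_k^{-1}\hat b\rangle=O\Bigl(\frac1k\Bigr).
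\end{equation}

\medskip\noindent\emph{(iii) Perturbation.}
Let $\nu$ be the largest eigenvalue of $C_k^{-1}$, and let $B$ be the compression of $C_k^{-1}$ to the orthogonal complement of $\tau$ in $\mathcal Z_k$. By Theorem~\ref{T:main}, $\nu\to4$, the next eigenvalue tends to $4/3$, and the top eigenfunction is asymptotically parallel to $\tau$. Hence $0\le B\le2$ for large $k$. The Schur complement formula gives
\[
\nu-\theta=\langle\hat b,(\nu-B)^{-1}\hat b\rangle=\frac{\|\hat b\|^2}\nu+O\bigl(\langle\hat b,B\hat b\rangle\bigr).
\]
By \eqref{E:bhat}, first $\nu=4+O(\log k/k)$, and then $\nu=4+3\log k/k+O(1/k)$. Taking reciprocals proves the theorem. \qed

\end{document}
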